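\documentclass[11pt]{article}
\usepackage[scale=.72,centering]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{defn}[equation]{Definition}
\newtheorem{fact}[equation]{Fact}
\newtheorem{opqu}[equation]{Open Question}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\BB}{\square}
\newcommand{\BD}{\lozenge}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PF}{\mathfrak{P}}
\newcommand{\QP}{\mathsf{QP}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Bip}{\mathrm{Bip}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Sat}{\mathrm{Sat}}
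\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\PROOF}{\noindent\textsc{Proof}: }
\newcommand{\QED}{\hfill$\Box$\medskip}

\title{Completeness and its limits in quantified preference logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give axioms for the quantified preference logic of Osherson and Weinstein.
For countable signatures they are strongly complete for both utility models
and generalized models, which answers a question of those authors. Given a
unary predicate, a linear order can replace the reals without altering
validity exactly when it contains a copy of the rationals, and the Hanf number
of utility logic is $\beth_\omega$. For finite relational vocabularies with a
binary predicate, requiring isomorphic worlds to have equal utility makes
validity many-one equivalent to validity in full second-order logic.
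\end{abstract}

\section{Introduction}

\citet{PBOR} introduced a connective $\succeq_X$ for preference based on a set
$X$ of reasons, and \citet{QPL} combined it with quantifiers. Suppose that
$Px$ means that you rent apartment $x$, and that your reasons are a short
commute and a low rent. Then $\exists x\forall y(Px\succeq_X Py)$ says that
some apartment is best. One account of the comparison runs as follows.
\begin{quote}
You picture a situation in which you rent $x$ and another in which you rent
$y$. Your reasons give each situation a numerical score, and the first score
is at least as high as the second.
\end{quote}
\emph{Utility models} formalize this account. \emph{Preorder models} replace
the scores by a ranking of situations. \emph{Generalized models} omit the
pictured situations too, and rank propositions directly.

The central result of \citet[Propositions 18 and 19]{QPL} is that utility
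models and preorder models have the same validities, and that these are
effectively enumerable. That paper gives no axioms, and asks whether the
agreement extends to generalized models (Open Question 20). It also shows that
the upward L\"owenheim--Skolem property fails for utility models
(Proposition 15). We strengthen these results as follows. Signatures are
countable throughout, and effectively presented whenever computability is at
issue.

\begin{enumerate}
\item An explicit calculus is strongly complete for all three kinds of model.
So the open question has an affirmative answer, even for consequence from
infinitely many premises (Proposition \ref{main}).
\item Given a unary predicate, utilities drawn from a linear order yield this
same logic if and only if the rationals embed in the order. For every other
infinite order, validity is $\Pi^1_1$-hard (Proposition \ref{scales}).
\item Given a unary predicate, sentences constrain the infinite domain sizes
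of utility models exactly as first-order sentences constrain the sizes of
structures with a designated countably infinite predicate (Proposition
\ref{spectra}). The upward L\"owenheim--Skolem property then returns at
$\beth_\omega$ and no earlier. Validity over uncountable domains is effectively
enumerable (Corollaries \ref{hanf} and \ref{valk}).
\item For finite relational vocabularies with a binary predicate, validity in
the \emph{utility-invariant} models of \citet{QPL} is many-one equivalent to
second-order validity (Proposition \ref{inv}).
\end{enumerate}

The closest earlier work is sentential. Generalized models originate in
\citet{PBOR}, and complete axioms for the sentential logic are due to
\citet{MLP}; we follow the presentation in \citet[\S3.3]{DM}. To our knowledge
the quantified question has remained open. Completeness does not always
survive the addition of quantifiers: \citet{KWW} show that Stalnaker's
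selection semantics for conditionals then ceases to be axiomatizable. Their
argument depends on constraints on the selection function, and we impose none.
Other debts are recorded where they arise.

\section{Language}

\subsection{Signatures and formulas}

A \emph{signature} $(\LL,\UU)$ consists of a first-order vocabulary $\LL$ and
a nonempty set $\UU$ of \emph{indices}. Each index is a nonempty set of natural
numbers, thought of as reasons. We assume that $\LL$ and $\UU$ are countable.
Formulas are generated from the atomic formulas of $\LL$, identities included,
by $\neg$, $\wedge$, $\exists$, and a binary connective $\succeq_X$ for each
$X\in\UU$. A \emph{sentence} is a closed formula.

The other Boolean connectives and $\forall$ are defined as usual, and $\top$
is $\forall x(x=x)$. Both $\varphi\succ_X\psi$ and $\psi\prec_X\varphi$
abbreviate $(\varphi\succeq_X\psi)\wedge\neg(\psi\succeq_X\varphi)$. We fix an
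index $X_0$, to be understood when no subscript is shown, and put
\[
\BD\varphi\ =\ (\varphi\succeq\varphi),\qquad
\BB\varphi\ =\ \neg\BD\neg\varphi .
\]

\subsection{Axioms}

\begin{defn}\label{axioms}
The calculus $\QP$ has the following axioms, for all formulas
$\varphi,\psi,\theta$, variables $x,y$, and indices $X$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Truth-functional tautologies, and the non-modal formulas that are valid
in first-order logic with identity.
\item $\varphi(y/x)\to\exists x\varphi$, where $y$ is free for $x$ in $\varphi$.
\item $x=y\to\BB(x=y)$ and $x\neq y\to\BB(x\neq y)$.
\item The S5 schemes $\BB(\varphi\to\psi)\to(\BB\varphi\to\BB\psi)$, \
$\BB\varphi\to\varphi$, \ $\BD\varphi\to\BB\BD\varphi$, \ and
$\BD\varphi\leftrightarrow\neg\BB\neg\varphi$.
\item $\BD\exists x\varphi\to\exists x\BD\varphi$.
\item $((\varphi\succeq_X\psi)\wedge(\psi\succeq_X\theta))\to(\varphi\succeq_X\theta)$.
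\item $(\BD\varphi\wedge\BD\psi)\leftrightarrow
((\varphi\succeq_X\psi)\vee(\psi\succeq_X\varphi))$.
\item $\BB(\varphi\leftrightarrow\psi)\to
\bigl(((\varphi\succeq_X\theta)\leftrightarrow(\psi\succeq_X\theta))\wedge
((\theta\succeq_X\varphi)\leftrightarrow(\theta\succeq_X\psi))\bigr)$.
\end{enumerate}
Its rules are modus ponens, necessitation (from $\varphi$ to $\BB\varphi$), and
the inference from $\varphi\to\psi$ to $\exists x\varphi\to\psi$ when $x$ is
not free in $\psi$. A set of formulas is \emph{consistent} if no finite
conjunction of its members is refutable.
\end{defn}

Schemes (d) and (f)--(h) are those of the sentential system. The rest is
standard for quantified modal logic with a constant domain.

\section{Semantics}

\subsection{Models}

The following definitions are from \citet{QPL}, except that we let the scale
of utilities vary. A \emph{core} $\langle D,\WW,t\rangle$ consists of a nonempty
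\emph{domain} $D$, a nonempty set $\WW$ of \emph{worlds}, and an
$\LL$-structure $t(w)$ with universe $D$ for each world $w$. A
\emph{proposition} is a set of worlds. A \emph{selection function} $s$ chooses
a world $s(w,A)\in A$ for each world $w$ and nonempty proposition $A$.

\begin{defn}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item A \emph{generalized model} adds to a core a total preorder $\geq_{w,X}$
on the nonempty propositions, for each $w\in\WW$ and $X\in\UU$.
\item A \emph{preorder model} adds to a core a selection function $s$ and a
total preorder $\unrhd_X$ on $\WW$ for each $X$.
\item For a nonempty linear order $\Lambda$, a \emph{$\Lambda$-model} adds to a
core a selection function $s$ and a map $u_X:\WW\to\Lambda$ for each $X$. A
\emph{utility model} is an $\RR$-model.
\end{enumerate}
\end{defn}

A $\Lambda$-model counts as a preorder model, with $v\unrhd_X w$ iff
$u_X(v)\geq u_X(w)$. A preorder model counts as a generalized model, with
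$A\geq_{w,X}B$ iff $s(w,A)\unrhd_X s(w,B)$. In a $\Lambda$-model we call
$u_X(s(w,A))$ the \emph{$X$-value of $A$ at $w$}, or just its \emph{value} when
$X=X_0$.

\subsection{Propositions}

Given a generalized model $\MM$ and an assignment $d$ of members of $D$ to the
variables, each formula $\varphi$ expresses a proposition $\varphi[\MM,d]$. For
atomic $\varphi$ it is the set of $w$ such that $d$ satisfies $\varphi$ in
$t(w)$. In particular, terms are evaluated in $t(w)$. Negation is complement,
conjunction is intersection, and $(\exists x\varphi)[\MM,d]$ is the union of
the sets $\varphi[\MM,d(a/x)]$ for $a\in D$. Finally, if $A=\theta[\MM,d]$ and
$B=\psi[\MM,d]$ then
\[
(\theta\succeq_X\psi)[\MM,d]=
\{w\in\WW\mid A\neq\emptyset,\ B\neq\emptyset,\ A\geq_{w,X}B\}.
\]
Thus $\BD\varphi$ holds at every world if $\varphi$ holds at some world, and
otherwise at none.

A set of sentences is \emph{satisfiable} in $\MM$ if all its members hold at a
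common world. A formula is \emph{valid} in a class of models if it holds at
every world of each of them, under every assignment.

\section{Generalized models and utility models}

\subsection{Copying worlds}

In a generalized model, different worlds may rank propositions in unrelated
ways. In a utility model they must all consult the same $u_X$. This is no
obstacle if every world has enough copies, since each ranking can then be
given its own.

\begin{lem}\label{copy}
Let $\GG$ be a generalized model with core $\langle D,\WW,t\rangle$, and let
$\PF$ be the family of nonempty propositions of the form $\varphi[\GG,d]$.
Suppose that for all $w$ and $X$ there is $\rho_{w,X}:\PF\to\Lambda$ such that
\[
A\geq_{w,X}B\quad\text{iff}\quad\rho_{w,X}(A)\geq\rho_{w,X}(B)
\qquad(A,B\in\PF).
\]
Put $I=\WW\times\PF$. Then there is a $\Lambda$-model $\MM$ with domain $D$ and
worlds $\WW\times I$ such that $\varphi[\MM,d]=\varphi[\GG,d]\times I$ for all
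$\varphi$ and $d$. Moreover, for $A\in\PF$ the $X$-value of $A\times I$ at
$(w,i)$ is $\rho_{w,X}(A)$.
\end{lem}

\PROOF Give the world $(v,i)$ the structure $t(v)$. Choose $v_A\in A$ for each
$A\in\PF$, and define
\[
u_X(v,(w,A))=\rho_{w,X}(A),\qquad s((w,i),\,A\times I)=(v_A,(w,A)).
\]
On other nonempty propositions let $s$ choose arbitrarily. The claim about
values is immediate. The claim about formulas is proved by induction. It holds
for atomic formulas, and $A\mapsto A\times I$ preserves complements,
intersections and unions. For $\theta\succeq_X\psi$, let $A=\theta[\GG,d]$ and
$B=\psi[\GG,d]$. By the induction hypothesis $\theta$ and $\psi$ express
$A\times I$ and $B\times I$ in $\MM$. If $A$ or $B$ is empty, the comparison
holds nowhere in either model. Otherwise it holds at $(w,i)$ iff
$\rho_{w,X}(A)\geq\rho_{w,X}(B)$, that is, iff it holds at $w$ in $\GG$. \QED

\subsection{Completeness}

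Call a model \emph{countable} if both its domain and its set of worlds are.
The next lemma is proved in the Appendix.

\begin{lem}\label{henkin}
Let $\Gamma$ be a set of sentences that is consistent in $\QP$, or in an
extension of $\QP$ by further axiom schemes. Then $\Gamma$ is satisfiable in a
countable generalized model in which all instances of the added schemes are
valid.
\end{lem}

\begin{prop}\label{main}
For a set $\Gamma$ of sentences in a countable signature, the following are
equivalent.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\Gamma$ is consistent in $\QP$.
\item $\Gamma$ is satisfiable in a countable $\QQ$-model.
\item $\Gamma$ is satisfiable in a utility model.
\item $\Gamma$ is satisfiable in a preorder model.
\item $\Gamma$ is satisfiable in a generalized model.
\end{enumerate}
In particular, the formulas valid in utility models, the formulas valid in
generalized models, and the theorems of $\QP$ coincide.
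\end{prop}

\PROOF Assume (a), and take $\GG$ from Lemma \ref{henkin}. A member of $\PF$ is
determined by a formula and finitely many members of $D$, so $\PF$ is
countable. Every countable linear order embeds in $\QQ$. Hence Lemma \ref{copy}
applies with $\Lambda=\QQ$ and yields (b). Each of (b), (c), (d) trivially
implies the next. The axioms are valid in generalized models and the rules
preserve validity, so (e) implies (a). For the last assertion, apply the
equivalence to the negation of a formula's universal closure. \QED

Countability cannot be dropped from the equivalence. With unary predicates
$P_\alpha$ for $\alpha<\omega_1$, the sentences
$\exists xP_\alpha x\prec\exists xP_\beta x$ for $\alpha<\beta$ are jointly
satisfiable in a preorder model, but $\omega_1$ does not embed in $\RR$.

\section{Scales and sizes}

\subsection{Expressive power of one unary predicate}

Suppose that $\LL$ contains a unary predicate $P$. We shall code arbitrary
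infinite relational structures with it. The method adapts the replacement of
$Rxy$ by $\BD(Px\wedge Qy)$ in \citet{Kripke}, with preferences playing the
part of the predicates.

Let $\tau$ be a computable relational vocabulary with infinitely many symbols
of each positive arity. Computably assign distinct integers $i(R,j)\geq3$ to
the pairs consisting of $R\in\tau$ and an argument place $j$ of $R$. For
$i\geq1$ let $\pi_i(x)$ be the non-modal formula ``$Px$, and exactly $i$ things
satisfy $P$.'' For $k$-ary $R$ put
\[
R^\sharp(x_1,\dots,x_k)\ =\ \BD\bigwedge_{j=1}^k
\bigl(\pi_{i(R,j)}(x_j)\succ\top\bigr).
\]
The truth of $R^\sharp$ does not depend on the world. So in any model $\MM$
these formulas define a $\tau$-structure $\MM^\sharp$ on the domain. For a
first-order $\tau$-sentence $\sigma$, let $\sigma^\sharp$ result from replacing
each $R$ by $R^\sharp$. Then $\sigma^\sharp$ holds at any given world of $\MM$
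iff $\MM^\sharp\models\sigma$.

\begin{lem}\label{code}
Let $\Lambda$ have at least two elements, let $\mathfrak A$ be a
$\tau$-structure with infinite universe $D$, and let
$e:\{1,2\}\times D\to\Lambda$. There is a $\Lambda$-model $\MM$ with
$\MM^\sharp=\mathfrak A$, and a world of $\MM$ at which $\pi_i(a)$ has value
$e(i,a)$ for all $i\in\{1,2\}$ and $a\in D$.
\end{lem}

\PROOF We build a generalized model with two kinds of world. For each finite
$F\subseteq D$ there is a world $w_F$ at which $P$ has extension $F$. For each
$R\in\tau$ and $\bar a\in R^{\mathfrak A}$ there is a world $w_{R,\bar a}$ at
which $P$ is empty. Other symbols of $\LL$ are interpreted arbitrarily. Then
$\pi_i(a)$ expresses
\[
B_{i,a}=\{w_F\mid a\in F,\ |F|=i\}.
\]
Since $D$ is infinite, these propositions are nonempty and pairwise distinct.
None of them is $\WW$.

Fix $\ell_0<\ell_1$ in $\Lambda$, and define maps $\rho_w$ from nonempty
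propositions to $\Lambda$ as follows. For $w=w_\emptyset$, put
$\rho_w(B_{i,a})=e(i,a)$ when $i\in\{1,2\}$. For $w=w_{R,\bar a}$, put
$\rho_w(B_{i(R,j),a_j})=\ell_1$ for each $j$. In all other cases the value is
$\ell_0$. For every $X$, let $\geq_{w,X}$ be the preorder induced by $\rho_w$.

Now $\pi_{i(R,j)}(b)\succ\top$ holds precisely at the worlds $w_{R,\bar a}$
with $a_j=b$. Hence $R^\sharp(\bar b)$ holds iff $\bar b\in R^{\mathfrak A}$.
Apply Lemma \ref{copy}, and take any copy of $w_\emptyset$. \QED

\subsection{Which scales suffice}

Let $\Val(\Lambda)$ be the set of sentences valid in all $\Lambda$-models. The
following classification is similar in spirit to that of first-order G\"odel
logics by their sets of truth values \citep{BPZ}.

\begin{prop}\label{scales}
Suppose that $\LL$ contains a unary predicate.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $\QQ$ embeds in $\Lambda$, then $\QP$ axiomatizes $\Val(\Lambda)$.
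\item If $\Lambda$ has finite size $n$, then $\Val(\Lambda)$ is axiomatized by
adding to $\QP$ the scheme
$\neg\bigwedge_{i<n}(\varphi_i\prec_X\varphi_{i+1})$.
\item In every other case, $\Val(\Lambda)$ is $\Pi^1_1$-hard.
\end{enumerate}
Moreover, $\Val(\Lambda)=\Val(\RR)$ if and only if $\QQ$ embeds in $\Lambda$.
\end{prop}

\PROOF Part (a) follows from Proposition \ref{main}. In (b), soundness is
clear. For completeness, apply Lemma \ref{henkin} to the extended calculus.
Each $\geq_{w,X}$ then has at most $n$ equivalence classes on $\PF$, so Lemma
\ref{copy} provides a $\Lambda$-model.

For (c), let $\nu$ be the conjunction of the finitely many axioms for
nonnegative parts of discretely ordered commutative rings with
$\forall x\exists y(x=2y\vee x=2y+1)$. We write it in $\tau$, replacing
functions by their graphs. The order of any nonstandard model of $\nu$ contains
a copy of $\QQ$. To see this, write $a\ll b$ if $a+n<b$ for all standard $n$.
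If $a\ll b$, and $a+b$ is $2m$ or $2m+1$, then $a\ll m\ll b$. Starting from
$0\ll c$, repeated bisection embeds the dyadic rationals of the unit interval.

Being infinite, $\Lambda$ contains a strictly monotone sequence
$\ell_0,\ell_1,\dots$. If the sequence increases, let $\mu$ be
\[
\forall x\forall y\,(x<^\sharp y\to\pi_1(x)\prec\pi_1(y)).
\]
If it decreases, use $\succ$ instead. Let $\alpha$ be a first-order sentence of
arithmetic with an additional unary predicate $Z$. We claim that
$(\nu\wedge\alpha)^\sharp\wedge\mu$ is satisfiable in a $\Lambda$-model iff
$(\mathbb N,Z)\models\alpha$ for some $Z\subseteq\mathbb N$.

From right to left, use Lemma \ref{code} with $e(1,n)=e(2,n)=\ell_n$.
Conversely, let the sentence hold at a world of the $\Lambda$-model $\MM$. By
$\mu$, the order of $\MM^\sharp$ embeds in $\Lambda$ or in its reverse, so it
contains no copy of $\QQ$. Hence the arithmetic of $\MM^\sharp$ is standard,
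which proves the claim. The set of $\alpha$ true in some $(\mathbb N,Z)$ is
$\Sigma^1_1$-complete \citep[Ch.~16]{Rogers}, and (c) follows.

For the final assertion it suffices to consider sentences built from $P$ and
$X_0$. In case (c), those in $\Val(\Lambda)$ are not effectively enumerable,
whereas those in $\Val(\RR)$ are. In case (b), let $\varphi_i$ say that exactly
$i$ things satisfy $P$. This instance of the scheme fails in a utility model
with worlds $0,\dots,n$, where $i$ satisfies $\varphi_i$ and has utility $i$.
\QED

\subsection{Size of models}\label{sizeSec}

Let $\Sp(\Gamma)$ be the class of infinite cardinals $\kappa$ such that
$\Gamma$ is satisfiable in a utility model whose domain has size $\kappa$. Fix
a unary predicate $N\in\tau$. A first-order structure is a
\emph{$(\kappa,\aleph_0)$-model} if it has size $\kappa$ and interprets $N$ by
a countably infinite set. For a first-order theory $T$, let $\Sp_2(T)$ be the
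class of $\kappa$ such that $T$ has a $(\kappa,\aleph_0)$-model.

\begin{prop}\label{spectra}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item There is a computable map $\varphi\mapsto\varphi^*$ from sentences to
first-order sentences in a countable vocabulary such that
$\Sp(\Gamma)=\Sp_2(\{\varphi^*\mid\varphi\in\Gamma\})$ for all $\Gamma$.
\item If $\LL$ contains a unary predicate, there is a sentence $\gamma$ such
that $\Sp_2(T)=\Sp(\{\gamma\}\cup\{\sigma^\sharp\mid\sigma\in T\})$ for every
first-order $\tau$-theory $T$.
\end{enumerate}
\end{prop}

\PROOF For (a) we refine the first-order translation used by \citet{QPL}. There
are four sorts, marked by unary predicates: individuals, worlds, propositions
and values. Each symbol of $\LL$ receives an extra argument for a world. We add
a world constant $o$, a relation $\eps$ between worlds and propositions, a
world-valued function $S(w,p)$, functions $U_X$ from worlds to values, a
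relation $<$ on values, and the predicate $N$ of values.

Define $\theta^\dagger(w)$ by recursion. In atomic formulas, supply $w$ as the
extra argument of every symbol of $\LL$. Let $\dagger$ commute with $\neg$,
$\wedge$ and $\exists$, the last ranging over individuals. Writing
$c_\theta(p)$ for $\forall v(v\eps p\leftrightarrow\theta^\dagger(v))$, let
$(\theta\succeq_X\psi)^\dagger(w)$ be
\[
\exists p\exists q\,\bigl(c_\theta(p)\wedge c_\psi(q)\wedge
\exists v(v\eps p)\wedge\exists v(v\eps q)\wedge
U_X(S(w,p))\geq U_X(S(w,q))\bigr).
\]
Let $\varphi^\circ$ be the conjunction of $\varphi^\dagger(o)$ with sentences
saying the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item The sorts are nonempty and partition the universe, and the symbols used
in $\varphi^\circ$ respect them.
\item $\forall\bar x\,\exists p\,c_\theta(p)$, for each subformula
$\theta(\bar x)$ of $\varphi$.
\item Propositions with the same $\eps$-members are equal, and $S(w,p)\eps p$
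whenever $p$ has an $\eps$-member.
\item The values are linearly ordered by $<$, with a member of $N$ strictly
between any two of them.
\end{itemize}
Finally, $\varphi^*$ adds to $\varphi^\circ$ that a new function $J$ maps the
whole universe bijectively onto the individuals.

We may assume $\Gamma\neq\emptyset$. Suppose that $\Gamma$ holds at a world $o$
of a utility model with $|D|=\kappa$. Take disjoint copies of $D$, $\WW$,
$\mathcal P(\WW)$ and $\RR$ as the sorts, with $N=\QQ$ and the evident
interpretation of the other symbols. This structure satisfies $\varphi^\circ$
for all $\varphi\in\Gamma$. Pass to an elementary substructure of size $\kappa$
that includes $D$ and $\QQ$, and choose $J$. The result is a
$(\kappa,\aleph_0)$-model of every $\varphi^*$.

Conversely, take any structure that satisfies $\varphi^\circ$ for all
$\varphi\in\Gamma$, with $N=\{n_0,n_1,\dots\}$. The map
$r(a)=\sum\{2^{-k}\mid n_k<a\}$ embeds its values in $\RR$. Let $D$ and $\WW$
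be its individuals and worlds, and read $t$ off the symbols of $\LL$. Put
$u_X=r\circ U_X$. Put $s(w,A)=S(w,p)$ if the nonempty set $A$ consists of the
$\eps$-members of $p$, and let $s$ choose arbitrarily if there is no such $p$.
Function symbols absent from $\Gamma$ may be interpreted arbitrarily, and
absent indices receive constant utility. By induction, each subformula $\theta$
of a member of $\Gamma$ holds at $w$ under $d$ iff $\theta^\dagger(w)$ holds
under $d$. In the step for $\succeq_X$, the second clause above supplies $p$
and $q$, and the third makes them unique. So $\Gamma$ holds at $o$. If the
structure has size $\kappa$ and satisfies the clause about $J$, then
$|D|=\kappa$.

For (b), let $\gamma$ be the conjunction of
\begin{align*}
&\exists x\,N^\sharp x\ \wedge\ \forall x\bigl(N^\sharp x\to
\exists y(N^\sharp y\wedge(\pi_1(x)\prec\pi_1(y)))\bigr),\\
&\forall x\bigl(N^\sharp x\to(\pi_1(x)\prec\pi_2(x))\bigr),\\
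&\forall x\forall y\bigl((N^\sharp x\wedge N^\sharp y\wedge x\neq y)\to
((\pi_2(x)\prec\pi_1(y))\vee(\pi_2(y)\prec\pi_1(x)))\bigr).
\end{align*}
Suppose that $\gamma$ holds at a world of a utility model $\MM$. The first line
makes $N$ infinite in $\MM^\sharp$. By the other two, the values of $\pi_1(a)$
and $\pi_2(a)$, for $a\in N$, bound pairwise disjoint nondegenerate real
intervals. So $N$ is countable. If every $\sigma^\sharp$ holds as well, then
$\MM^\sharp$ is a $(|D|,\aleph_0)$-model of $T$. Conversely, given a
$(\kappa,\aleph_0)$-model of $T$, list $N$ as $n_0,n_1,\dots$ without
repetition. Apply Lemma \ref{code} with $\Lambda=\RR$, $e(i,n_k)=2k+i$, and
$e=0$ elsewhere. \QED

The proposition makes classical two-cardinal model theory available. Recall
that $\beth_0=\aleph_0$, $\beth_{n+1}=2^{\beth_n}$ and
$\beth_\omega=\sup_n\beth_n$. Part (a) of the following is from
\citet{Vaught64}, and parts (b) and (c) are from \citet{Vaught65}; see also
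\citet{Morley} and \citet[\S7.2]{CK}.

\begin{fact}\label{vaught}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The first-order sentences with no $(\aleph_1,\aleph_0)$-model are
effectively enumerable.
\item Let $T$ be a countable theory. If $\Sp_2(T)$ has a member $\geq\beth_n$
for every $n$, then it contains every infinite cardinal.
\item The first-order sentences with no $(\beth_\omega,\aleph_0)$-model are
effectively enumerable.
\end{enumerate}
\end{fact}

Since (c) is less often quoted, we recall how it comes out of Morley's proof of
(b). Add to $T$ that $N$ is infinite, and Skolemize. Form $T^+$ by adding
distinct constants $c_0,c_1,\dots$ and the axioms
$N(f(\bar c))\to f(\bar c)=f(\bar c')$, for all terms $f$ of the Skolemized
language and all increasing tuples $\bar c,\bar c'$ of the new constants. Under
the hypothesis of (b), the Erd\H{o}s--Rado theorem shows that every finite part
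of $T^+$ has a model. If $T^+$ is consistent, so is its analogue with $\kappa$
constants. Their Skolem hull is a $(\kappa,\aleph_0)$-model, because each term
contributes at most one member of $N$. Thus $\beth_\omega\notin\Sp_2(T)$ iff
$T^+$ is inconsistent.

The \emph{Hanf number} of utility logic is the least $\kappa$ such that any
sentence satisfiable in a utility model with $|D|\geq\kappa$ is satisfiable in
utility models with arbitrarily large domains.

\begin{cor}\label{hanf}
$\Sp(\Gamma)$ is an initial segment of the infinite cardinals. If it contains
every $\beth_n$, it contains every infinite cardinal. If $\LL$ has a unary
predicate, then for each $n$ some sentence has spectrum
$\{\kappa\mid\aleph_0\leq\kappa\leq\beth_n\}$, and the Hanf number is exactly
$\beth_\omega$.
\end{cor}

\PROOF Elementary substructures that include $N$ show that $\Sp_2(T)$ is an
initial segment for countable $T$. So the first two claims follow from
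Proposition \ref{spectra}(a) and Fact \ref{vaught}(b). For the third, apply
Proposition \ref{spectra}(b) to the familiar sentence which says that
$N_0=N,N_1,\dots,N_n$ cover the universe, and that distinct members of
$N_{k+1}$ have different sets of $E$-predecessors in $N_k$, for $k<n$. Its
models with countable $N$ have size at most $\beth_n$, and iterated power sets
attain this bound. \QED

For infinite $\kappa$, let $\Val_\kappa$ be the set of sentences valid in all
utility models with domain of size $\kappa$. By Corollary \ref{hanf}, these are
also the sentences valid over all domains of size at least $\kappa$. In
particular, $\Val_{\aleph_1}$ is the logic of uncountable domains.

\begin{cor}\label{valk}
$\Val_\kappa$ is effectively enumerable for $\kappa=\aleph_0$, for
$\kappa=\aleph_1$, and for all $\kappa\geq\beth_\omega$. In the last range it
does not depend on $\kappa$. If $\LL$ has a unary predicate, then for every
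infinite $\kappa$, $\Val_\kappa$ is many-one equivalent to the set of
first-order sentences true in all $(\kappa,\aleph_0)$-models.
\end{cor}

\PROOF We have $\varphi\in\Val_\kappa$ iff $(\neg\varphi)^*$ has no
$(\kappa,\aleph_0)$-model. For $\kappa=\aleph_0$ this means that
$(\neg\varphi)^*$ is inconsistent with the axioms that $N$ is infinite. Fact
\ref{vaught} covers the other cases. For the reverse reduction, $\sigma$ is
true in all $(\kappa,\aleph_0)$-models iff $\gamma\to\sigma^\sharp$ belongs to
$\Val_\kappa$. \QED

For the remaining cardinals we have only the reduction to a question about
first-order logic, which we do not settle.

\begin{opqu}
For which $\kappa$ with $\aleph_1<\kappa<\beth_\omega$ is $\Val_\kappa$
effectively enumerable?
\end{opqu}

\section{Utility-invariant models}

Lemma \ref{copy} gives different utilities to worlds that look alike. One might
wish to forbid this. Following \citet{QPL}, call a utility model
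\emph{utility-invariant} if $u_X(v)=u_X(w)$ for all $X$ whenever $t(v)$ and
$t(w)$ are isomorphic. Their Proposition 25 shows that this requirement can add
validities. We show that it can put them beyond any effective axiomatization.

\begin{prop}\label{inv}
Let $\LL$ consist of finitely many predicates, at least one of them binary.
Then the set of sentences valid in all utility-invariant models is many-one
equivalent to the set of valid sentences of second-order logic under its full
semantics.
\end{prop}

\subsection{Isomorphism and power sets}

The proof rests on a lemma about models of set theory. Its well-foundedness
step is the device used by \citet{Lind} for the equicardinality quantifier. Its
other step belongs to the study of structures that become isomorphic when the
universe is enlarged \citep{NS,BLS}; compare also the work of \citet{Vaan} on
generalized quantifiers and second-order logic. We give a full proof but claim
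no priority for the set theory.

For infinite cardinals $\kappa,\lambda$, let $\Bip(\kappa,\lambda)$ be the
relation $(\kappa\times\{0\})\times(\lambda\times\{1\})$. For an ordinal
$\delta$, let $2^{\leq\delta}$ be the set of binary sequences of length at most
$\delta$, and let $0_\delta$ be the zero sequence of length $\delta$. For a set
$Y$ of sequences, let $\Ext(Y)$ be the relation ``is a proper initial segment
of'' on $Y$. Define two classes of irreflexive relations:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $K_0$ consists of all $\Bip(\kappa,\lambda)$ and all
$\Ext(2^{\leq\delta})$,
\item $K_1$ consists of all $\Bip(\lambda,\kappa)$ and all
$\Ext(2^{\leq\delta}\setminus\{0_\delta\})$,
\end{itemize}
where $\kappa<\lambda$ and $\delta$ is a nonzero limit ordinal.

No member of $K_0$ is isomorphic to a member of $K_1$. Indeed, the $\Ext$
relations have directed paths of length two and the $\Bip$ relations do not.
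The relation $\Bip(\kappa,\lambda)$ has fewer sources than sinks, while
$\Bip(\lambda,\kappa)$ has more. And every chain in $2^{\leq\delta}$ has an
upper bound, which fails once $0_\delta$ is removed.

Fix a finite conjunction $\zeta$ of axioms of ZFC, including extensionality,
foundation and choice. We take it large enough to prove the existence and the
elementary properties of pairs, products, power sets, ranks, alephs, sequences
and the relations just defined. For a model $M$ of $\zeta$ and $g\in M$, put
\[
\hat g=\{(x,y)\in M^2\mid M\models\langle x,y\rangle\in g\}.
\]
Call $M$ \emph{discriminating} if $(M,\hat g)\not\cong(M,\hat h)$ whenever
$M\models K_0(g)\wedge K_1(h)$. Here all isomorphisms count, whether or not
they are represented in $M$.

\begin{lem}\label{sets}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item For arbitrarily large limit ordinals $\alpha$, $(V_\alpha,\in)$ is a
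discriminating model of $\zeta$.
\item Every discriminating model of $\zeta$ is isomorphic to a transitive set
that contains all subsets of each of its members.
\end{enumerate}
\end{lem}

\PROOF For (a), apply the reflection theorem to $\zeta$ and the formulas
defining $K_0$ and $K_1$.

For (b), let $M$ be discriminating. If $g$ is a relation in $M$ with field $f$,
then $x\mapsto\langle x,f\rangle^M$ is an injection of $M$ into the complement
of the field of $\hat g$. So that complement has size $|M|$. Consequently, any
isomorphism between $\hat g$ and $\hat h$ on their fields extends to an
isomorphism of $(M,\hat g)$ with $(M,\hat h)$.

Suppose that $M$ is ill-founded. Taking ranks gives a descending sequence
$\alpha_0>\alpha_1>\cdots$ of ordinals of $M$. Let $\kappa_n$ be
$\aleph_{\alpha_n}$ as computed in $M$. The sets
$\{x\mid M\models x\in\kappa_n\}$ decrease with $n$, so two consecutive ones
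have the same true cardinality. For this $n$, the relations that $M$ takes for
$\Bip(\kappa_{n+1},\kappa_n)$ and $\Bip(\kappa_n,\kappa_{n+1})$ are isomorphic,
a contradiction. So by the Mostowski collapse we may assume that $M$ is
transitive.

Every member of $M$ is in bijection with an ordinal by a map in $M$. It
therefore suffices to show that $M$ contains every binary sequence whose length
is an ordinal of $M$. Suppose not, and let $z$ be a missing sequence of least
length $\delta$. Then $\delta$ is a nonzero limit ordinal. The set that $M$
takes for $2^{\leq\delta}$ is $Y=2^{\leq\delta}\cap M$, and it contains all
binary sequences shorter than $\delta$.

For $p\in2^{\leq\delta}$, let $H(p)$ be the sequence of the same length with
\[
H(p)(\xi)=
\begin{cases}
p(\xi)+z(\xi)\pmod 2 & \text{if $p$ is zero at every place below $\xi$,}\\
p(\xi) & \text{otherwise.}
\end{cases}
\]
Thus $H(0_\beta)$ is the restriction of $z$ to $\beta$. If the first $1$ of $p$
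is at $\beta$, then $H(p)$ first differs from $z$ at $\beta$, and agrees with
$p$ after $\beta$. So $H$ is a length-preserving bijection of $2^{\leq\delta}$.
It commutes with restriction, and is therefore an automorphism of
$\Ext(2^{\leq\delta})$.

Let $p\neq0_\delta$ have length $\delta$, with its first $1$ at $\beta$. Each
of $p$ and $H(p)$ comes from the other by replacing an initial segment of
length $\beta+1<\delta$, and both segments lie in $M$. Hence $p\in M$ iff
$H(p)\in M$. On the other hand, $H(0_\delta)=z\notin M$. So $H$ maps
$Y\setminus\{0_\delta\}$ onto $Y$, and
$\Ext(Y\setminus\{0_\delta\})\cong\Ext(Y)$. But $M$ places the first relation
in $K_1$ and the second in $K_0$, a contradiction. \QED

\subsection{Second-order logic in the language of preference}

\noindent\textsc{Proof of Proposition \ref{inv}}: We give computable reductions
between the two satisfiability problems. Negation turns them into reductions
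between the validity problems.

Let $\sigma$ be a second-order sentence. We may assume that it uses relations
rather than functions, and that its nonlogical symbols have been existentially
quantified. Let $k$ bound the arities of its variables. Write $\Sat_\sigma$ for
the set-theoretic sentence saying that there are $A\neq\emptyset$ and
$Q_1=\mathcal P(A),\dots,Q_k=\mathcal P(A^k)$ such that $\sigma$ holds with
individual variables restricted to $A$ and $j$-ary variables restricted to
$Q_j$. If $\sigma$ is satisfiable, then $\Sat_\sigma$ holds in $V_\alpha$ for
all sufficiently large limit $\alpha$. If $\Sat_\sigma$ holds in a transitive
model of $\zeta$ that contains all subsets of its members, then the $Q_j$ are
the true power sets, and $\sigma$ is satisfiable.

Let $G\in\LL$ be binary, and let $\eta$ be the non-modal sentence saying that
every other predicate of $\LL$ is empty. For a set-theoretic formula $\chi$,
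let $\chi^G$ result from replacing each $x\in y$ by
\begin{equation}\label{member}
x\neq y\wedge\BD(Gxx\wedge Gxy).
\end{equation}
Define
\begin{align*}
\theta(g)\ &=\ \eta\wedge\forall x\forall y\,
\bigl(Gxy\leftrightarrow(\langle x,y\rangle\in g)^G\bigr),\\
\varphi_\sigma\ &=\ (\zeta\wedge\Sat_\sigma)^G\wedge
\forall g\forall h\,\bigl((K_0(g)\wedge K_1(h))^G\to
(\theta(g)\prec\theta(h))\bigr).
\end{align*}

Suppose that $\varphi_\sigma$ holds at a world $w$ of a utility-invariant
model. The truth of (\ref{member}) does not depend on the world, so it makes
the domain into a model $M$ of $\zeta\wedge\Sat_\sigma$. Let
$M\models K_0(g)\wedge K_1(h)$. Then $\theta(g)$ and $\theta(h)$ express
nonempty propositions, and the worlds selected from them at $w$ have different
utilities. By invariance these worlds are not isomorphic. They interpret $G$ as
$\hat g$ and $\hat h$ respectively, and leave the other predicates empty. Hence
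$M$ is discriminating, and $\sigma$ is satisfiable by Lemma \ref{sets}(b).

Conversely, let $\sigma$ be satisfiable. By Lemma \ref{sets}(a), choose a
discriminating $V_\alpha$ that satisfies $\zeta\wedge\Sat_\sigma$, and take it
as the domain. Let there be a world $w_*$ at which $Gxy$ means that $x\in y$ or
$x=y$. For each $g$ that $V_\alpha$ places in $K_0$ or $K_1$, let there be a
world $w_g$ at which $G$ has extension $g$. Other predicates are everywhere
empty. For every index, give $w_g$ utility $1$ if $V_\alpha\models K_1(g)$, and
give all other worlds utility $0$. Choose any selection function.

This model is utility-invariant, because $V_\alpha$ is discriminating and $G$
is reflexive at $w_*$ but irreflexive elsewhere. For the latter reason,
(\ref{member}) defines true membership. So $\theta(g)$ expresses $\{w_g\}$ for
each of the relations $g$ in question, and $\varphi_\sigma$ holds at every
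world.

For the reduction in the other direction, let a sentence $\varphi$ be given.
Take $\varphi^\circ$ from the proof of Proposition \ref{spectra}, and add two
conjuncts. One says that $N$ is countably infinite. The other says that
$U_X(v)=U_X(w)$, for each $X$ occurring in $\varphi$, whenever some permutation
of the individuals carries the interpretation of $\LL$ at $v$ onto its
interpretation at $w$. Both are second-order sentences, since $\LL$ is finite.
A utility-invariant model of $\varphi$ yields a model of the conjunction, with
sorts $D$, $\WW$, $\mathcal P(\WW)$ and $\RR$. From any model of the
conjunction, the converse construction in that proof yields a utility-invariant
model of $\varphi$. \QED

The lower bound used only one index and the utilities $0$ and $1$. The
finiteness of $\LL$, however, cannot be omitted. Suppose that $\LL$ has
infinitely many unary predicates. By Proposition \ref{main}, a satisfiable
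sentence has a model with countably many worlds. Assign to each world its own
unary predicate not occurring in the sentence, and make that predicate nonempty
at that world alone. No two worlds are then isomorphic. So for such vocabularies
utility-invariance adds no validities, and $\QP$ remains complete.

\section*{Appendix}

We prove Lemma \ref{henkin}. The worlds are constructed by the method of
\citet{Thom} for modal logics with the Barcan formula. Letters refer to the
axioms in Definition \ref{axioms}, and $\vdash$ to the given calculus.

Add a countably infinite set $C$ of new variables. The set $\Gamma$ remains
consistent, since the finitely many new variables in a derivation can be
renamed. A \emph{statement} is a formula whose free variables lie in $C$ and
whose bound variables do not. A maximal consistent set of statements is
\emph{saturated} if, along with any $\exists x\varphi$, it contains
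$\varphi(c/x)$ for some $c\in C$. The usual Henkin argument, which needs only
(a), (b), modus ponens and the rule for $\exists$, extends $\Gamma$ to a
saturated set $\Delta_0$. Let $\Sigma=\{\chi\mid\BB\chi\in\Delta_0\}$. By (d),
$\Sigma\subseteq\Delta_0$.

\medskip\noindent\emph{The worlds.}
Suppose that $\BD\theta\in\Delta_0$. We find a saturated set
$\Delta_\theta\supseteq\Sigma\cup\{\theta\}$. List the statements as
$\chi_0,\chi_1,\dots$. Starting from $\theta_0=\theta$, we define statements
$\theta_n$ with $\BD\theta_n\in\Delta_0$. By (d), one of
$\BD(\theta_n\wedge\chi_n)$ and $\BD(\theta_n\wedge\neg\chi_n)$ belongs to
$\Delta_0$. If the first does not, put $\theta_{n+1}=\theta_n\wedge\neg\chi_n$.
If it does, and $\chi_n$ is not existential, put
$\theta_{n+1}=\theta_n\wedge\chi_n$. In the remaining case $\chi_n$ is some
$\exists x\varphi$. Since $x$ is not free in $\theta_n$, axiom (e) gives
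$\exists x\BD(\theta_n\wedge\varphi)\in\Delta_0$. By saturation,
$\BD(\theta_n\wedge\varphi(c/x))\in\Delta_0$ for some $c\in C$. Put
$\theta_{n+1}=\theta_n\wedge\varphi(c/x)$.

Let $\Delta_\theta$ consist of the statements $\chi$ such that
$\vdash\theta_n\to\chi$ for some $n$. It is consistent, since
$\vdash\neg\theta_n$ would give $\vdash\neg\BD\theta_n$. By construction it is
saturated and contains $\theta$. If $\neg\chi\in\Delta_\theta$, then
$\BD\neg\chi\in\Delta_0$, and so $\chi\notin\Sigma$. Hence
$\Sigma\subseteq\Delta_\theta$.

Let $\WW$ consist of $\Delta_0$ and the countably many $\Delta_\theta$. For a
statement $\chi$, put $\|\chi\|=\{\Delta\in\WW\mid\chi\in\Delta\}$. For every
$\Delta\in\WW$ and statement $\theta$,
\begin{equation}\label{dia}
\BD\theta\in\Delta\quad\text{iff}\quad\|\theta\|\neq\emptyset .
\end{equation}
Indeed, if $\BD\theta\in\Delta_0$, then $\BD\theta\in\Sigma$ by S5 and
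$\Delta_\theta\in\|\theta\|$, so both sides hold. Otherwise S5 puts
$\neg\theta$ and $\neg\BD\theta$ in $\Sigma$, so both sides fail.

\medskip\noindent\emph{The domain.}
For $c,c'\in C$, write $c\sim c'$ if $(c=c')\in\Delta_0$. By (c), every member
of $\WW$ determines this same equivalence relation. Let $D=C/{\sim}$. In
$t(\Delta)$, let a predicate $Q$ hold of $[c_1],\dots,[c_k]$ iff
$Qc_1\dots c_k\in\Delta$. Let a function symbol $f$ send this tuple to $[c]$
iff $(fc_1\dots c_k=c)\in\Delta$. By (a) and saturation, this defines an
$\LL$-structure. Fix an assignment $d$ with $d(c)=[c]$ for all $c\in C$. As in
first-order logic, $d$ satisfies an atomic statement in $t(\Delta)$ iff the
statement belongs to $\Delta$.

\medskip\noindent\emph{The preorders.}
For nonempty $\|\theta\|$ and $\|\psi\|$, put
\[
\|\theta\|\geq_{\Delta,X}\|\psi\|\quad\text{iff}\quad
(\theta\succeq_X\psi)\in\Delta .
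\]
If $\|\theta\|=\|\theta'\|$, then (\ref{dia}) gives
$\BB(\theta\leftrightarrow\theta')\in\Delta$. So by (h) the definition does not
depend on the choice of statements. The relation is transitive by (f), and
total by (g) and (\ref{dia}). Extend it to all nonempty propositions by placing
the remaining ones in a single class at the bottom. This completes a countable
generalized model $\GG$.

\medskip\noindent\emph{Truth.}
We show that $\chi[\GG,d]=\|\chi\|$ for every statement $\chi$, by induction on
the number of connectives and quantifiers. The atomic case has been noted, and
the Boolean cases follow from maximal consistency. Since every member of $D$ is
some $d(c)$,
\[
(\exists x\varphi)[\GG,d]=\bigcup_{c\in C}\varphi(c/x)[\GG,d]
=\bigcup_{c\in C}\|\varphi(c/x)\|=\|\exists x\varphi\|,
\]
where the last step uses (b) and saturation. Now consider
$\theta\succeq_X\psi$. If $\|\theta\|$ or $\|\psi\|$ is empty, then
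$\|\theta\succeq_X\psi\|$ is empty by (g) and (\ref{dia}), as required.
Otherwise the claim is the definition of $\geq_{\Delta,X}$.

Hence $\Gamma$ holds at $\Delta_0$. Finally, take an instance of an added
scheme in the original language. Its universal closure is a provable statement,
so it belongs to every $\Delta\in\WW$. The instance is therefore valid in
$\GG$. \QED

\end{document}
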